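# The exact order of the risk of the optimal weights filter on Hölder images

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal weights filter of Jin, Grama, Kervrann and Liu is a non-local means filter with a triangular kernel and a data-driven bandwidth. Rates of convergence were known for an oracle version and for a version that splits the pixels into two sets. We study the filter itself, for $n$ pixels corrupted by white Gaussian noise of known variance and for Hölder images of exponent $0<\beta\le1$.

For the rectangular patch kernel and at interior pixels, we determine the worst-case pointwise $L_2$ risk up to constant factors, for every search window and every patch of at least $\ln n$ pixels. In this setting the minimax rate $n^{-\beta/(\beta+1)}$ is attained if and only if the window radius is of order $n^{-1/(2\beta+2)}$ and the patch radius is at least of this order. If the window radius is at least $n^{-\alpha}$ with $\alpha<1/(4\beta+2)$, the best patch size gives exactly the rate $(\ln n/n)^{\beta/(2\beta+1)}$. For a window of the optimal order containing $M$ pixels, we also prove the minimax rate at all pixels, border included, for any patch kernel whose largest value is $O(1/M)$.

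**Keywords:** image denoising, non-local means, optimal weights, pointwise $L_2$ risk, second order Stein formula.

## 1 Introduction

Many successful denoising methods compare image patches, among them non-local means (NL-means) [1], its spatially adaptive variants [2] and BM3D [3]. They are usually studied in the model

$$v(x)=f(x)+\varepsilon(x),\qquad x\in\Omega, \tag{1}$$

where $\Omega=\{1/N,\dots,1\}^2$ has $n=N^2$ pixels, $f$ is the unknown image, and the $\varepsilon(x)$ are independent $\mathcal N(0,\sigma^2)$ variables. We take $\sigma$ to be known. NL-means estimates $f(x_0)$ by an average of $v$ over a search window, with weights computed from the distances between noisy patches.

Jin, Grama, Kervrann and Liu [4], following Sacks and Ylvisaker [5], chose the weights by minimizing a bound on the risk. The result is the optimal weights filter (OWF). Their main convergence theorem concerns an oracle that knows the differences $|f(x)-f(x_0)|$. On Hölder images of exponent $\beta$, this oracle attains the minimax rate $n^{-\beta/(\beta+1)}$ for every sufficiently large search window. They also allow deterministic errors in the differences, and bound each patch distance in probability. These results do not bound the risk of the OWF, whose weights depend on the noise that they average.

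The closest results for a computable filter are those of Jin, Grama and Liu [6]. They remove the dependence by computing the weights from one half of the pixels and averaging the other half. For this modified filter they obtain $O(n^{-\beta/(\beta+1)}\ln n)$ with a tuned window and $O(n^{-\beta/(2\beta+2)}\ln n)$ with larger windows. They express the belief that the second rate is the best possible. The same splitting is applied to exponential weights in [7]. Risk bounds for NL-means with threshold weights on images with edges are given in [8, 9]. Experiments in [10] show that noise creates false matches in large windows, and the bias carried by the central pixel is discussed in [11].

In this paper we analyse the OWF without oracle and without splitting. We first prove that it attains the minimax rate, with no logarithmic factor, when the window is tuned to $\beta$ and the patch kernel is sufficiently spread out. Our main result then gives matching upper and lower bounds on the worst-case risk as a function of both the window size and the patch size. It holds for the rectangular kernel, at interior pixels, and for patches of at least $\ln n$ pixels. It identifies all the rate optimal parameters. For large windows it yields a rate that is polynomially faster than the one in [6], but slower than that of the oracle.

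The main tool is the second order Stein formula, in the form given by Bellec and Zhang [12]. As in their study of the Lasso, the size of an active set appears as a divergence. The additional step here is to apply the formula to vector fields that are tangent to the level sets of the patch distances.

Section 2 recalls the filter. Section 3 states the results and Section 4 concludes. The proofs are in Appendix A.

**Notations.** The search window is $U_h(x_0)=\{x:\|x-x_0\|_\infty\le h\}$, and patches are indexed by the grid points $\mathcal T=\{\tau:\|\tau\|_\infty\le\eta\}$. Here $h=k/N$ and $\eta=r/N$ with integers $k,r\ge1$. Their cardinalities $M=(2k+1)^2$ and $m=(2r+1)^2$ satisfy

$$4nh^2\le M\le 9nh^2,\qquad 4n\eta^2\le m\le9n\eta^2 .$$

As in [4], the image is mirrored outside $\Omega$. For $0<\beta\le1$ and $L>0$, the class $\mathcal H(\beta,L)$ consists of the functions on $\Omega$ with $|f(x)-f(y)|\le L\|x-y\|_\infty^\beta$. We set

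$$\gamma=\frac{\beta}{\beta+1},\qquad h_n=n^{-\frac1{2\beta+2}},\qquad \rho=n^{-\frac1{4\beta+2}} .$$

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\beta,L,\sigma$, and $a\asymp b$ means $cb\le a\le Cb$. We write $[z]_+=\max(z,0)$ and $\ln_+z=[\ln z]_+$.

## 2 Statistical framework and the filter

### 2.1 Optimal weights

Let $\phi\ge0$ be a function on $U_h(x_0)$ with $\phi(x_0)=0$. Consider, over probability vectors $w$ on $U_h(x_0)$, the functional

$$\mathcal J_\phi(w)=\Big(\sum_x w(x)\phi(x)\Big)^2+\sigma^2\sum_x w(x)^2 . \tag{2}$$

By [4, Theorem 2.1], its unique minimizer is proportional to $[a-\phi(x)]_+$, where $a$ solves $\sum_x\phi(x)[a-\phi(x)]_+=\sigma^2$. If $\phi\equiv0$, the minimizer is uniform. The oracle uses $\phi(x)=|f(x)-f(x_0)|$.

### 2.2 Patch-based weights

Let $K_0$ be a probability vector on $\mathcal T$, called the patch kernel. The rectangular kernel is $K_0\equiv1/m$. Put

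$$\phi_{\mathbf v}(x)=\Big[\Big(\sum_{\tau\in\mathcal T}K_0(\tau)\big(v(x+\tau)-v(x_0+\tau)\big)^2\Big)^{1/2}-\sqrt2\,\sigma\Big]_+ . \tag{3}$$

The OWF is $\widehat f(x_0)=\sum_x w(x)v(x)$, where $w$ minimizes (2) with $\phi=\phi_{\mathbf v}$. This is the estimator (26) of [4]. We study its worst-case risk

$$\mathcal R_n(h,\eta)=\sup_{f\in\mathcal H(\beta,L)}\mathbb E\big(\widehat f(x_0)-f(x_0)\big)^2 .$$

The minimax risk over all estimators is of order $n^{-\gamma}$; see [13].

## 3 Properties of the computable filter

### 3.1 Main convergence results

The first theorem carries the rate of the oracle over to the OWF.

**Theorem 3.1.** *Assume that $h+\eta<1$ and $M\max_\tau K_0(\tau)\le a_0$. Then, at every pixel $x_0\in\Omega$,*

$$\mathcal R_n(h,\eta)\le C\big(h^{2\beta}+M^{-1}\big),$$

*where $C$ depends only on $\beta,L,\sigma,a_0$. In particular, $\mathcal R_n(h,\eta)=O(n^{-\gamma})$ if $h\asymp h_n$.*

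**Proof:** see Appendix A.3. ■

For the rectangular kernel the condition reads $M\le a_0m$. The normalized kernel $\kappa_0$ used in the experiments of [4] has maximum at most $1/(4r)$. It is therefore covered when $r\ge cM$, a condition that we do not claim to be necessary.

To state the main result, define $\ell=\ell_1+\ell_2$, where

$$\ell_1=\min\{h,\rho\}^{2\beta},\qquad \ell_2=\sqrt{\frac{\ln(1+mh^{4\beta})}{m}} . \tag{4}$$

**Theorem 3.2.** *Let $K_0$ be rectangular. There is $n_0=n_0(\beta,L,\sigma)$ such that, whenever $n\ge n_0$, $m\ge\ln n$ and $U_{h+\eta}(x_0)\subset\Omega$,*

$$\mathcal R_n(h,\eta)\asymp\frac1M+\frac1m+\ell+\min\big\{h^{2\beta},\,(\eta^2\ell)^{\gamma}\big\}. \tag{5}$$

**Proof:** see Appendices A.4 and A.5. ■

The term $1/M$ is the variance of an average over the window. The term $1/m$ arises because the selected patches tend to repeat the noise at $x_0$; it is present even for a constant image. The quantity $\ell$ is the level below which the filter does not separate squared distances between clean patches. The last term is the bias caused by a detail at $x_0$ that is too small to affect the distance between whole patches.

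### 3.2 Choice of the window and patch sizes

**Corollary 3.3.** *For sequences of parameters satisfying the assumptions of Theorem 3.2, $\mathcal R_n(h,\eta)=O(n^{-\gamma})$ if and only if $h\asymp h_n$ and $\liminf\eta/h_n>0$.*

Thus the patch must be at least comparable to the search window. This is in line with the experiments of [4], where, with the kernel $\kappa_0$, the best results came from $27\times27$ patches and $13\times13$ windows.

**Corollary 3.4.** *Let $0<\alpha<1/(4\beta+2)$, $h\ge n^{-\alpha}$ and $U_{2h}(x_0)\subset\Omega$. For the rectangular kernel and large $n$,*

$$\min_\eta\mathcal R_n(h,\eta)\asymp\Big(\frac{\ln n}{n}\Big)^{\frac{\beta}{2\beta+1}},$$

*where $\eta$ ranges over the values allowed in Theorem 3.2 and the constants may depend on $\alpha$. This order is attained for $\eta\asymp(\ln n/n)^{1/(4\beta+2)}$.*

**Proofs:** see Appendix A.6. ■

Theorem 5 of [6] uses $\eta\asymp h_n$. For this choice and $h\ge n^{-\alpha}$ with $\alpha<1/(4\beta+4)$, formula (5) gives $n^{-\beta/(2\beta+2)}\sqrt{\ln n}$. So, for the unsplit filter, the exponent expected in [6] is correct for that patch size, but larger patches improve it. For Lipschitz images, the large-window bound $n^{-1/4}\ln n$ of [6] is replaced by the exact rate $(\ln n/n)^{1/3}$. The oracle and the tuned OWF both have worst-case risk $O(n^{-1/2})$.

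## 4 Conclusion

With a tuned window and large enough patches, the OWF is rate optimal on Hölder images without any splitting of the data. For the rectangular kernel, at interior pixels and for $m\ge\ln n$, formula (5) gives its worst-case risk for all window and patch sizes. The formula shows that the insensitivity of the oracle to the window size does not pass to the computable filter. We have not determined the exact order for other kernels or for images with edges.

## A Proofs of the main results

Dividing the data by $\sigma$, we assume $\sigma=1$. The pixel $x_0+u/N$ is denoted by $u\in\mathbb Z^2$, and $|u|=\|u\|_\infty$. The window is $U=\{|u|\le k\}$ and the patch is $T=\{|\tau|\le r\}$. Except at the end of Appendix A.3, all pixels of $U+T$ lie in $\Omega$.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\|\cdot\|_p$ for the norm of $L^p(\mathbb P)$. Derivatives are taken with respect to $\varepsilon\in\mathbb R^{U+T}$. The symbol $\partial_u$ means $\partial/\partial\varepsilon(u)$, and $e_u$ is the corresponding unit vector. Put $\kappa=\max K_0$ and

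$$d_u^2=\sum_{\tau}K_0(\tau)\big(v(u+\tau)-v(\tau)\big)^2,\qquad \Lambda_u^2=\sum_{\tau}K_0(\tau)\big(f(u+\tau)-f(\tau)\big)^2 .$$

Then $\phi_u=[d_u-\sqrt2]_+$ and $\Lambda_u\le L(|u|/N)^\beta\le L$. The error is $B+Z$, where

$$B=\sum_uw_u\big(f(u)-f(0)\big),\qquad Z=\sum_uw_u\varepsilon(u).$$

We use two standard facts.

- Gaussian concentration [14, Theorem 5.6]: a $1$-Lipschitz function of $\varepsilon$ deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$.
- Hypercontractivity [15, Chapter 5]: a polynomial $\zeta$ of degree $d$ in $\varepsilon$ satisfies $\|\zeta\|_p\le(p-1)^{d/2}\|\zeta\|_2$ for $p\ge2$.

The function $d_u$ is $2\sqrt\kappa$-Lipschitz, and $\mathbb Ed_u^2=\bar d_u^{\,2}:=2+\Lambda_u^2$ for $u\ne0$. Hence

$$\mathbb E\exp\big(c(d_u-\bar d_u)^2/\kappa\big)\le C,\qquad \bar d_u-\sqrt2\asymp\Lambda_u^2\qquad(u\neq0). \tag{6}$$

### A.1 The weights and their derivative

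Define

$$J=\min\mathcal J_\phi,\qquad S=\langle w,\phi\rangle,\qquad A=\{u:w_u>0\},\qquad A_+=\{u\in A:\phi_u>0\},$$

$$\nu=|A_+|,\qquad \omega=\sum_{u\in A_+}w_u,\qquad q^2=J+\kappa(S^2\nu+\omega^2).$$

Let $I_A$ be the coordinate projection onto $A$.

**Lemma A.1.** *(i) We have $w_u=[J-S\phi_u]_+$, $S^2+\|w\|^2=J$, $1/M\le J\le1$ and $\sum_uw_u\phi_u^2\le J$.*

*(ii) The vector $w$ is a Lipschitz function of $\varepsilon$. Almost everywhere, its Jacobian is $\nabla w=-SI_A\nabla\phi+F$, where*

$$\|F\|_*+\|\nabla w\|_F\le C\sqrt\kappa\,(S\sqrt\nu+\omega)\le Cq .$$

**Proof:** (i) The optimality conditions give $w_u=[\lambda-S\phi_u]_+$ for some $\lambda$ [4, Lemma A.1]. Multiplying by $w_u$ and summing gives $\lambda=\|w\|^2+S^2=J$. Next, $J\ge\|w\|^2\ge1/M$, and the unit mass at $0$ shows that $J\le1$. Finally, $S\phi_u\le J$ on $A$. This proves the last inequality if $S>0$, and the sum vanishes if $S=0$.

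(ii) Let $w',S'$ correspond to another vector $\phi'$. Put $z=w-w'$ and $y=\langle\phi,z\rangle$. Adding the variational inequalities of the two problems gives

$$\|z\|^2\le\langle S'\phi'-S\phi,z\rangle=S'\langle\phi'-\phi,z\rangle+y\langle w',\phi'-\phi\rangle-y^2\le\|\phi'-\phi\|\,\|z\|+\tfrac14\|\phi'-\phi\|^2 .$$

So $\|z\|\le2\|\phi'-\phi\|$, and $w$ is Lipschitz.

Fix a value of $A$, and let $P$ be the orthogonal projection onto the vectors supported in $A$ with zero sum. Put $\psi=P\phi$. On the set where $w$ has support $A$, we have $P(w+S\phi)=0$. The gradient of a locally Lipschitz function vanishes almost everywhere on each of its level sets. Hence, almost everywhere on this set, $P\nabla w=\nabla w$ and

$$\nabla w+SP\nabla\phi+\psi\big(\psi^{\top}\nabla w+w^{\top}\nabla\phi\big)=0 .$$

With $G=P-\psi\psi^{\top}/(1+\|\psi\|^2)$, the solution is $\nabla w=-SG\nabla\phi-G\phi\,w^{\top}\nabla\phi$. Thus

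$$F=S(I_A-G)I_A\nabla\phi-G\phi\,w^{\top}\nabla\phi .$$

Here $\|I_A-G\|_*\le2$ and $\|G\phi\|=\|\psi\|/(1+\|\psi\|^2)\le1/2$. Moreover, $\|\nabla\phi_u\|\le2\sqrt\kappa$, and $\nabla\phi_u=0$ almost everywhere on $\{\phi_u=0\}$. So $\|I_A\nabla\phi\|_F\le2\sqrt{\kappa\nu}$ and $\|w^{\top}\nabla\phi\|\le2\omega\sqrt\kappa$, and the bounds follow. ■

For a vector field $W$ on $\mathbb R^{U+T}$, put $\delta(W)=\langle W,\varepsilon\rangle-\operatorname{div}W$. If $W$ is locally Lipschitz and $W,\nabla W$ are square integrable, the second order Stein formula [12, Theorem 2.1 and (2.6)] gives

$$\mathbb E\,\delta(W)^2\le\mathbb E\|W\|^2+\mathbb E\|\nabla W\|_F^2 . \tag{7}$$

**Lemma A.2.** *Let $X_u$, $u\in U$, be polynomial vector fields, and let $X$ be the matrix with columns $X_u$. Then*

$$\Big\|\sum_uw_u\delta(X_u)+S\sum_{u\in A_+}\langle\nabla d_u,X_u\rangle\Big\|_2^2\le C\,\mathbb E\big[\|X\|^2q^2\big]+C\,\mathbb E\Big\|\sum_uw_u\nabla X_u\Big\|_F^2 .$$

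**Proof:** Let $W=Xw$. Then $\delta(W)=\sum_uw_u\delta(X_u)-\operatorname{tr}(\nabla w\,X)$. By Lemma A.1, the variable on the left equals $\delta(W)+\operatorname{tr}(FX)$. We have $|\operatorname{tr}(FX)|\le Cq\|X\|$, $\|W\|\le q\|X\|$ and $\nabla W=X\nabla w+\sum_uw_u\nabla X_u$. Now apply (7). ■

### A.2 The size of the weights

For the rectangular kernel we split the window into $U_0=\{u\in U:|u|\le2r\}$ and $U_1=U\setminus U_0$. Then $|U_0|\le4m$, and $u+T$ is disjoint from $T$ for $u\in U_1$.

**Lemma A.3.** *Let $p\ge1$, and suppose that $\Lambda_u\le\Lambda$ on a nonempty set $V\subset U$.*

*(i) We have $\|J\|_p\le C_p(|V|^{-1}+\kappa+\Lambda^4)$.*

*(ii) If $K_0$ is rectangular and $m\ge64$, then $\|\ln_+(|V|J)\|_p\le C_p(1+m\Lambda^4)$.*

**Proof:** (i) Evaluate (2) at the uniform weights on $V$. By (6), $\|\phi_u\|_{2p}\le C_p(\sqrt\kappa+\Lambda^2)$ on $V$.

(ii) Put $Q=|V|/m$ and $t=1+m\Lambda^4$. By (i), $\mathbb E(|V|J)\le C(1+Qt)$. Markov's inequality then gives

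$$\|\ln_+(|V|J)\|_{2p}\le C_p\big(t+\ln(1+Q)\big). \tag{8}$$

We may therefore assume that $\ln Q\ge3t$. Then $V_1=V\cap U_1$ has at least $|V|/2$ elements. Let $N_0$ be the number of $u\in V_1$ with $\phi_u=0$. Uniform weights on these pixels show that $J\le1/N_0$.

Condition on $\varepsilon_T=(\varepsilon(\tau))_{\tau\in T}$. For $u\in V_1$, we have $md_u^2=\|g+y_u\|^2$, where $g$ is standard Gaussian in $\mathbb R^T$ and $y_u(\tau)=f(u+\tau)-f(\tau)-\varepsilon(\tau)$. Let $y_u'$ be the projection of $y_u$ onto the centered ball of radius $\sqrt m-4$, and put $\zeta_u=\|y_u-y_u'\|$.

The variable $\|g+y_u'\|^2$ has mean at most $2m-6\sqrt m$ and variance at most $6m$. So it is at most $2m$ with probability at least $1/2$. The likelihood ratio between the two Gaussian shifts has second moment $e^{\zeta_u^2}$. By the Cauchy–Schwarz inequality,

$$\mathbb P(\phi_u=0\mid\varepsilon_T)\ge\tfrac14e^{-\zeta_u^2}.$$

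Now $\zeta_u=[\|y_u\|-\sqrt m+4]_+$, and $\|y_u\|$ is $1$-Lipschitz with mean at most $\sqrt m(1+\Lambda^2/2)$. Hence the average $\bar\zeta$ of the $\zeta_u^2$ over $V_1$ satisfies $\|\bar\zeta\|_{2p}\le C_pt$. By Jensen's inequality,

$$\mu:=\mathbb E(N_0\mid\varepsilon_T)\ge|V|e^{-\bar\zeta}/8 .$$

Given $\varepsilon_T$, the variables $d_u$ and $d_{u'}$ are independent when $|u-u'|>2r$. So $\operatorname{Var}(N_0\mid\varepsilon_T)\le4m\mu$. By Chebyshev's inequality, the event $\mathcal E=\{N_0<\mu/2\}$ has conditional probability at most $128e^{\bar\zeta}/Q$. Therefore

$$\mathbb P(\mathcal E)\le\mathbb P\big(\bar\zeta>\tfrac12\ln Q\big)+128Q^{-1/2}\le C_p(t/\ln Q)^{2p}.$$

Outside $\mathcal E$ we have $|V|J\le16e^{\bar\zeta}$. On $\mathcal E$, the Cauchy–Schwarz inequality and (8) give $\|\ln_+(|V|J)\mathbf 1_{\mathcal E}\|_p\le C_p\ln Q\cdot t/\ln Q$. ■

From now on we write

$$j=\|J\|_2,\qquad l=\|1+\ln(MJ)\|_4 .$$

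Note that $\|S\|_4\le\sqrt j$ and $l\ge1$. The next lemma is a standard entropy bound, of the kind used for selection bias in [16].

**Lemma A.4.** *(i) If $\zeta_u\ge0$ and $\mathbb Ee^{\zeta_u}\le C$ for all $u$, then $\|\sum_uw_u\zeta_u\|_2\le Cl$.*

*(ii) If the $\zeta_u$ are polynomials of degree at most $4$ with $\|\zeta_u\|_2\le1$, then $\|\sum_uw_u|\zeta_u|\|_2\le Cl^2$.*

**Proof:** By Jensen's inequality and $w_u\le J$,

$$\sum_uw_u\zeta_u\le\ln(MJ)+\ln\Big(\frac1M\sum_ue^{\zeta_u}\Big).$$

The last term is nonnegative and has an exponential tail, which proves (i). For (ii), hypercontractivity gives $\mathbb E\exp\sqrt{1+c|\zeta_u|}\le C$. The function $\exp\sqrt{1+x}$ is convex on $[0,\infty)$. The same argument therefore bounds $(1+c\sum_uw_u|\zeta_u|)^{1/2}$ by $Cl$ in $L^4$. ■

We record three consequences for the rectangular kernel with $m\ge64$. Apply Lemma A.3 to $V=\{|u|\le Nh'\}$, which has at least $nh'^2$ elements. Take $h'=\min\{h,\rho\}$ in part (i) and $h'=\min\{h,m^{-1/(4\beta)}\}$ in part (ii). Since $n\rho^2=\rho^{-4\beta}$, we obtain

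$$j\le C\big(M^{-1}+m^{-1}+\ell_1^2\big),\qquad l\le C\big(1+\ln(1+mh^{4\beta})\big). \tag{9}$$

By (6), $\Lambda_u^4\le C\phi_u^2+C(d_u-\bar d_u)^2$ for $u\neq0$. Lemmas A.1(i) and A.4(i) then give

$$\Big\|\sum_uw_u\Lambda_u^4\Big\|_2\le C(j+l/m). \tag{10}$$

### A.3 Proof of Theorem 3.1

For $u\in A_+$ we have $d_u>1$, so

$$|\partial_ud_u|\le\kappa\big(|v(u)-v(0)|+|v(2u)-v(u)|\mathbf 1_{u\in T}\big).$$

Consequently, for every deterministic set $V\subset U$,

$$\Big\|S\sum_{u\in V\cap A_+}|\partial_ud_u|\Big\|_2\le C\kappa|V|\,\|S\|_4 . \tag{11}$$

Apply Lemma A.2 with $X_u=e_u$, so that $\delta(X_u)=\varepsilon(u)$. Since $\omega^2\le\nu J$, we have $q^2\le(1+2\kappa M)J$. Together with (11), this gives

$$\mathbb EZ^2\le C(1+\kappa M)^2j . \tag{12}$$

Lemma A.3(i) with $V=U$ gives $j\le C(M^{-1}+h^{4\beta})$. As $|B|\le Lh^\beta$, the theorem follows at interior pixels.

Near the border, let $\varpi$ be the reflection that maps $U+T$ into $\Omega$. It is $1$-Lipschitz, so the mirrored image satisfies the same Hölder condition. Since $h+\eta<1$, each pixel has at most $9$ preimages. We now differentiate with respect to the independent variables $\varepsilon(y)$, $y\in\Omega$.

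Then $d_u$ is $6\sqrt\kappa$-Lipschitz and $\mathbb Ed_u^2\le2+\Lambda_u^2$. These are the only properties of $d_u$ needed in Lemmas A.1, A.2 and A.3(i). Take $X_u=e_{\varpi(u)}$, so that $\|X\|\le3$. The derivative $\partial_{\varpi(u)}d_u^2$ is a sum of at most $18$ terms $\pm2K_0(\tau)(v(u+\tau)-v(\tau))$. Hence (11) and (12) hold with larger constants. ■

### A.4 Proof of Theorem 3.2: the upper bound

In this section and the next, the assumptions of Theorem 3.2 are in force, so that $\kappa=1/m$. From (4),

$$\tfrac12\min\{h^{2\beta},m^{-1/2}\}\le\ell_2\le h^{2\beta}. \tag{13}$$

**The term $B$.** We first claim that $\mathbb E\sum_uw_u\Lambda_u^4\le C\ell^2$. If $h\le\rho$ or $mh^{4\beta}\le1$, then $\ell\ge h^{2\beta}/2$, and the claim follows from $\Lambda_u\le Lh^\beta$. Otherwise $1/M\le\ell_1^2$ and $l/m\le C\ell_2^2$, and it follows from (9) and (10).

Let $b=|f(u)-f(0)|$. The function $\tau\mapsto f(u+\tau)-f(\tau)$ has modulus at least $b/2$ for $|\tau|\le N(b/4L)^{1/\beta}$. Hence

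$$m\Lambda_u^2\ge\tfrac14b^2\min\big\{m,\,n(b/4L)^{2/\beta}\big\},$$

which gives $b^2\le C\Lambda_u^2+C(\eta^2\Lambda_u^2)^\gamma$. By Jensen's inequality and the bound $|B|\le Lh^\beta$,

$$\mathbb EB^2\le C\big(\ell+\min\{h^{2\beta},(\eta^2\ell)^\gamma\}\big). \tag{14}$$

**The term $Z$.** The bound (12) is too weak when $M$ is much larger than $m$. For $u\in U_1$, let $\Delta_u$ be the vector supported on $u+T$ with $\Delta_u(u+\tau)=v(u+\tau)-v(\tau)$. Put

$$b_u=v(u)-v(0),\qquad\theta_u=\frac{\langle\Delta_u,\varepsilon\rangle}m-1,\qquad\Theta_u=b_u\Big(\theta_u+\frac1m\Big)-(d_u^2-2)\varepsilon(u).$$

**Proposition A.5.** *We have*

$$\Big\|2Z-\sum_{u\in U_1}w_u\Theta_u\Big\|_2^2\le C\Big(l^2j+l^2\sqrt{j/m}+\frac{\|\omega\|_4^2}m\Big) \tag{15}$$

*and $\mathbb EZ^2\le Cl^4(j+1/m)$.*

**Proof:** Since $u+T$ and $T$ are disjoint, direct computation gives, for $u\in U_1$,

$$\|\Delta_u\|^2=md_u^2,\quad\operatorname{div}\Delta_u=m,\quad\|\nabla\Delta_u\|_F^2=2m,\quad\langle\nabla d_u,\Delta_u\rangle=d_u,\quad\partial_ud_u=\frac{b_u}{md_u}.$$

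Also, $\theta_u$ is an average of $m$ independent centered variables, so $\|\theta_u\|_2\le C/\sqrt m$. Let

$$\Xi=1+\varepsilon(0)^2+\max_{z\in U+T}\frac1m\sum_{y\in(z+T)\cap(U+T)}\varepsilon(y)^2 .$$

The maximum exceeds $t$ with probability at most $n2^{m/2}e^{-mt/4}$. Since $m\ge\ln n$, we get $\|\Xi\|_p\le C_p$. Moreover, $d_u^2\le C\Xi$ for every $u$, and $\sum_{u:\,z\in u+T}b_u^2\le Cm\Xi$ for every pixel $z$. We shall use repeatedly that each pixel lies in at most $m$ of the patches $u+T$.

*Step 1: the number of active pixels.* Put $Y=S\nu/m$, so that $q^2=J+SY+\omega^2/m$. By Hölder's inequality,

$$\mathbb E[\Xi^2q^2]\le C\big(j+\sqrt j\,\|Y\|_2+\|\omega\|_4^2/m\big). \tag{16}$$

Apply Lemma A.2 with $X_u=\Delta_u/m$ on $U_1$ and $X_u=0$ on $U_0$. Then $\delta(X_u)=\theta_u$ on $U_1$. The bound on the overlap of patches gives

$$\|X\|^2\le\max_ud_u^2\le C\Xi,\qquad\Big\|\sum_uw_u\nabla X_u\Big\|_F^2\le m\sum_uw_u^2\,\frac2m\le2J .$$

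Since $d_u>1$ on $A_+$ and $|U_0|\le4m$,

$$Y\le4S+S\sum_{u\in A_+}\langle\nabla d_u,X_u\rangle .$$

Lemma A.4(ii) gives $\|\sum_{U_1}w_u\theta_u\|_2\le Cl^2/\sqrt m$. Combining these bounds with (16), we find $\|Y\|_2^2\le C(j+l^4/m+\sqrt j\,\|Y\|_2)$. As $Y$ is bounded, it follows that

$$\|Y\|_2\le C\big(\sqrt j+l^2/\sqrt m\big). \tag{17}$$

*Step 2: tangent fields.* Now take $X_u=2e_u$ on $U_0$, and

$$X_u=d_u^2e_u-\frac{b_u}m\Delta_u\qquad(u\in U_1).$$

For $u\in U_1$ we have $\langle\nabla d_u,X_u\rangle=0$. Also,

$$\operatorname{div}X_u=\frac{2b_u}m-\frac{b_u+mb_u}m,\qquad\text{so that}\qquad\delta(X_u)=2\varepsilon(u)-\Theta_u .$$

For any vector $y$, the Cauchy–Schwarz inequality at each pixel gives

$$\Big\|\sum_{u\in U_1}y_ub_u\Delta_u\Big\|^2\le Cm\Xi\sum_{u\in U_1}y_u^2\|\Delta_u\|^2\le Cm^2\Xi^2\|y\|^2 .$$

Hence $\|X\|\le C\Xi$. Next, $\|\nabla X_u\|_F^2\le C(d_u^2+b_u^2)/m$ for $u\in U_1$, and the nonzero rows of $\nabla X_u$ are indexed by $u+T$. By Lemma A.4(ii),

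$$\mathbb E\Big\|\sum_uw_u\nabla X_u\Big\|_F^2\le C\,\mathbb E\Big[J\sum_uw_u(d_u^2+b_u^2)\Big]\le Cl^2j .$$

Lemma A.2, together with (16), (17) and (11) for $V=U_0$, now proves (15).

*Step 3: the main term.* By (6), $\|d_u^2-2-\Lambda_u^2\|_2\le C/\sqrt m$. So $\Theta_u+\Lambda_u^2\varepsilon(u)$ is a polynomial of degree $3$ with $L^2$ norm at most $C/\sqrt m$. By Lemma A.4(ii), its weighted sum has $L^2$ norm at most $Cl^2/\sqrt m$. Finally, by (10),

$$\mathbb E\Big(\sum_uw_u\Lambda_u^2|\varepsilon(u)|\Big)^2\le\Big\|\sum_uw_u\Lambda_u^4\Big\|_2\Big\|\sum_uw_u\varepsilon(u)^2\Big\|_2\le Cl^2(j+l/m).$$

With (15), this proves the second assertion. ■

We deduce that, uniformly in $f$, $h$ and $\eta$, as $n\to\infty$,

$$\mathbb EZ^2\le C\big(M^{-1}+m^{-1}\big)+o(1)\,\ell . \tag{18}$$

For $M\le m$ this follows from (12), (9) and $\ell_1^2\le\rho^{2\beta}\ell$. For $M>m$, Proposition A.5 and (9) give $\mathbb EZ^2\le Cl^4(1/m+\ell_1^2)$. If $mh^{4\beta}\le1$, this is at most $C/m$. Otherwise $l\le C\ln m$ and $1/m\le2\ell_2/\sqrt m$, so it is at most

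$$C\ell\big(m^{-1/2}\ln^4m+\rho^{2\beta}\ln^4n\big)=o(1)\,\ell .$$

The upper bound in (5) follows from (14) and (18). ■

### A.5 Proof of Theorem 3.2: the lower bound

**Proposition A.6.** *For $f=0$ and large $n$, we have $\mathbb EZ^2\ge c(M^{-1}+m^{-1})$.*

**Proof:** *Comparable sizes.* The mean $\tilde\varepsilon$ of $\varepsilon$ over $U+T$ is independent of $\varepsilon-\tilde\varepsilon$. Both $w$ and $Z-\tilde\varepsilon$ are functions of $\varepsilon-\tilde\varepsilon$. Hence

$$\mathbb EZ^2\ge\frac1{|U+T|}\ge\frac1{2(M+m)} .$$

It remains to treat the cases where $M/m$ is very small or very large.

*Small $M/m$.* Let $\bar\phi$ and $\bar\varepsilon$ be the means over $U$, and put $W=\sum_u(w_u-1/M)e_u$. Comparison with the uniform weights gives $S^2+\|W\|^2\le\bar\phi^{\,2}$. By (6), $\|\bar\phi\|_4\le C/\sqrt m$. We have $Z-\bar\varepsilon=\delta(W)+\operatorname{div}W$. For $M\le m$, Lemma A.1(ii), (7) and (11) therefore give $\|Z-\bar\varepsilon\|_2\le C/\sqrt m$. Thus $\|Z\|_2\ge\frac12M^{-1/2}$ when $M/m$ is small enough.

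*Large $M/m$.* Suppose, for a contradiction, that $m\,\mathbb EZ^2\to0$ along a sequence with $n\to\infty$ and $M/m\to\infty$. Then $m\to\infty$. Lemma A.3 with $V=U$ and $\Lambda=0$ gives $l\le C$ and $\|mJ\|_4\le C$. So $MJ$ is bounded in probability, $mJ\to0$ in probability, and $mj\to0$.

For every $t>0$,

$$\omega\le4mJ+\frac{S\sqrt m}t+MJ\cdot\frac{\#\{u\in U_1:0<\phi_u\le t/\sqrt m\}}M .$$

The first two terms tend to $0$ in probability. For $u\in U_1$, the variable $md_u^2/2$ has the $\chi^2_m$ law, so $\sqrt m(d_u-\sqrt2)$ converges in law to $\mathcal N(0,1)$. The expectation of the last fraction thus has upper limit at most $t$. Since $t$ is arbitrary, $\omega\to0$ in probability, and hence in $L^4$. By (15), $\sqrt m\sum_{U_1}w_u\Theta_u\to0$ in $L^2$.

Since $w_u=J$ when $\phi_u=0$, we can write

$$\sqrt m\sum_{U_1}w_u\Theta_u=MJ\cdot H+\sqrt m\sum_{U_1\cap A_+}w_u\Theta_u,\qquad H=\frac{\sqrt m}M\sum_{U_1}\Theta_u\mathbf 1_{\{d_u^2\le2\}} .$$

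We have $\|\sqrt m\,\Theta_u\|_4\le C$. The square of the sum over $U_1\cap A_+$, with its factor $\sqrt m$, is at most $\omega\cdot MJ\cdot\frac mM\sum_{U_1}\Theta_u^2$. This tends to $0$ in probability. As $MJ\ge1$, we get $H\to0$ in probability. Since $\|H\|_4\le C$, it follows that $\mathbb E[\varepsilon(0)H]\to0$.

On the other hand, all $u\in U_1$ contribute equally to $\mathbb E[\varepsilon(0)H]$, and $|U_1|/M\to1$. The pair $(\theta_u,d_u^2-2)$ is an average of $m$ independent copies of $(g(g-g')-1,(g-g')^2-2)$, where $g,g'$ are independent standard Gaussian variables. Only one copy involves $\varepsilon(0)$ and $\varepsilon(u)$.

Hence $\sqrt m(\theta_u,d_u^2-2)$ converges in law, jointly with $(\varepsilon(0),\varepsilon(u))$, to a centered Gaussian pair $(\xi_1,\xi_2)$ independent of these two variables. We have $\operatorname{Var}\xi_2=8$ and $\operatorname{Cov}(\xi_1,\xi_2)=4$. By uniform integrability,

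$$\mathbb E[\varepsilon(0)H]\to-\mathbb E\big[\xi_1\mathbf 1_{\{\xi_2\le0\}}\big]=\frac1{\sqrt\pi},$$

which is a contradiction. ■

**Proposition A.7.** *If $M\ge n^\gamma$ and $n$ is large, then*

$$\sup_{f\in\mathcal H(\beta,L)}\mathbb EB^2\ge c\big(\ell+\min\{h^{2\beta},(\eta^2\ell)^\gamma\}\big).$$

**Proof:** The assumption gives $\ell\ge\ell_1\ge cn^{-\gamma}$. Every radius $s$ used below satisfies $s^{2\beta}\ge c\ell$, so $Ns\ge1$ for large $n$. Consider the peak

$$f_s(u)=\tfrac L2\big[s^\beta-(|u|/N)^\beta\big]_+ .$$

It belongs to $\mathcal H(\beta,L/2)$, and its support has at most $9ns^2$ pixels. So, for all $u$,

$$\Lambda_u^2(f_s)\le C\lambda_s,\qquad\lambda_s=s^{2\beta}\min\{1,s^2/\eta^2\}.$$

Put $\Pi_s=\sum_{|u|<Ns}w_u$, so that $\Pi_s\le9ns^2J$. Suppose that $f=f_s+g$, where $g$ is maximal at $0$. Then $-B\ge\frac L2s^\beta(1-\Pi_s)$. Consequently,

$$\mathbb P(\Pi_s\le1/2)\ge1/2\quad\Longrightarrow\quad\mathbb EB^2\ge cs^{2\beta}. \tag{19}$$

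For $g=0$, and for suitable constants $C_1$ and $c_1$, each of the following conditions implies the hypothesis of (19):

$$\text{(I)}\quad\ln(h/s)\ge C_1(1+m\lambda_s^2),\qquad\qquad\text{(II)}\quad s\le c_1\min\{h,\eta,\rho\}.$$

For (I), Lemma A.3(ii) with $V=U$ gives $MJ\le\exp(C(1+m\lambda_s^2))$ with probability at least $1/2$, and $\Pi_s\le3(s/h)^2MJ$. For (II), Lemma A.3(i) gives $\mathbb E\Pi_s\le Cns^2(M^{-1}+m^{-1}+s^{4\beta})\le1/4$. In the rest of the proof, $t=\sqrt m\,h^{2\beta}$.

*Step 1: the term $\ell$.* Suppose that $\ell_2\ge\ell_1/6$. Take $s^{2\beta}=c_0\ell_2$. Since $\ln(1+t^2)\le t^2/\sqrt{1+t^2}$,

$$m\lambda_s^2\le c_0^2\ln(1+t^2),\qquad(h/s)^{4\beta}\ge c_0^{-2}\sqrt{1+t^2}.$$

So (I) holds for small $c_0$.

Suppose instead that $\ell_2<\ell_1/6$. By (13), $m>9\rho^{-4\beta}=9n\rho^2$, so $\eta>\rho$. Then $s=c_1\min\{h,\rho\}$ satisfies (II). In both cases, $\sup_f\mathbb EB^2\ge c\ell$.

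*Step 2: reduction for the last term.* Let $s_0=\min\{h,(\eta^2\ell)^{1/(2\beta+2)}\}$. We must prove a lower bound of order $s_0^{2\beta}$. We choose three constants in this order: a small $\vartheta$, a small $c_2$, and a large $C_2\ge2$.

By Step 1 we may assume that $s_0^{2\beta}>C_2\ell$. Then $h>\rho$, so $\ell_1=\rho^{2\beta}$, and $t\ge1$ by (13). Also $s_0\le\eta$, because $s_0^{2\beta+2}\le\eta^2\ell$. For $s\le c_2s_0$ we have $\lambda_s\le c_2^2\ell$.

*Step 3: the case $\ell_2\ge\vartheta\rho^{2\beta}$.* Take $s=c_2s_0$. Here $\ell\le2\ell_2/\vartheta$, so

$$m\lambda_s^2\le4c_2^4\vartheta^{-2}\ln(1+t^2).$$

Also $m\rho^{4\beta}\le\vartheta^{-2}\ln(1+t^2)$. Since $\eta^2\le m/n$, we get $m\eta^{4\beta}\le(m\rho^{4\beta})^{2\beta+1}\le C_\vartheta t$. Therefore

$$(h/s)^{4\beta}\ge\frac{t^2}{c_2^{4\beta}\,m\eta^{4\beta}}\ge\frac t{c_2^{4\beta}C_\vartheta}.$$

So (I) holds when $c_2$ is small enough in terms of $\vartheta$.

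*Step 4: the case $\ell_2<\vartheta\rho^{2\beta}$.* We add a periodic texture, which moves the weight away from the peak. Let $\varsigma=\vartheta^{1/(2\beta)}$, and require $\varsigma\le1/2$ and $c_2\le\vartheta\varsigma$. Let $D=2^{i_0}$ be the largest power of $2$ not exceeding $c_2Ns_0$, and put $s=D/(2N)$. Then $s\ge c_2s_0/4$, and $s\ge\rho$ if $C_2$ is large enough. Also $D\le r$, $D\le c_2k$ and $\lambda_s\le2\vartheta\rho^{2\beta}$.

Let $I=\{1,\dots,i_0\}$ if $\beta<1$, and $I=\{i_0\}$ if $\beta=1$. Define the Weierstrass-type sum

$$g(u)=c_\beta LN^{-\beta}\sum_{i\in I}2^{i\beta}\Big(\cos\frac{2\pi u_1}{2^i}+\cos\frac{2\pi u_2}{2^i}\Big).$$

It is $D$-periodic and maximal at $0$. The increment of each cosine between $u$ and $u'$ is at most $\min\{2,2\pi|u-u'|2^{-i}\}$. Summing these bounds shows that $g\in\mathcal H(\beta,L/2)$ for small $c_\beta$.

The patch $T$ contains at least $m/(4D^2)$ disjoint squares of side $D$. On each square, the increments of the different cosines are orthogonal. Hence

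$$\Lambda_u^2(g)\ge cN^{-2\beta}\sum_{i\in I}4^{i\beta}\Big(\sin^2\frac{\pi u_1}{2^i}+\sin^2\frac{\pi u_2}{2^i}\Big)\ge c(|u|/N)^{2\beta}\qquad(0<|u|\le D/2). \tag{20}$$

For $\beta<1$, the last inequality uses the index $i$ with $2|u|\le2^i<4|u|$. For $\beta=1$, it uses $\sin(\pi x)\ge2x$ on $[0,1/2]$.

Take $f=f_s+g\in\mathcal H(\beta,L)$. By the triangle inequality,

$$|\Lambda_u(f)-\Lambda_u(g)|\le C\sqrt\vartheta\,\rho^\beta . \tag{21}$$

Let $V$ be the set of $u\in U$ within distance $\varsigma\rho N$ of $D\mathbb Z^2$. Then

$$|V|\ge(\varsigma\rho N)^2(k/D)^2\ge\vartheta^{-2}\rho^{-4\beta}.$$

By periodicity, the Hölder condition and (21), $\Lambda_u^2(f)\le C\vartheta\rho^{2\beta}$ on $V$. Since $t\ge1$, (9) gives $1/m\le l/m\le C\ell_2^2\le C\vartheta^2\rho^{4\beta}$. Lemma A.3(i) and (10) now yield

$$j+\mathbb E\sum_uw_u\Lambda_u^4(f)\le C\vartheta^2\rho^{4\beta}.$$

For small $\vartheta$, (20) and (21) give $\Lambda_u(f)\ge c\rho^\beta$ when $N\rho\le|u|<Ns$. Therefore

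$$\mathbb E\Pi_s\le9n\rho^2j+C\rho^{-4\beta}\,\mathbb E\sum_uw_u\Lambda_u^4(f)\le C\vartheta^2 .$$

This constant $C$ does not depend on $\vartheta$, $c_2$ or $C_2$. We fix $\vartheta$ so that $C\vartheta^2\le1/4$, and (19) completes the proof. ■

We can now prove the lower bound in (5). Proposition A.6 gives $\mathcal R_n\ge c(M^{-1}+m^{-1})$. If $M<n^\gamma$, then $h^{2\beta}\le n^{-\gamma}\le1/M$ and $\ell\le2h^{2\beta}$, so nothing more is needed. If $M\ge n^\gamma$, then by (18),

$$\sup_f\mathbb EB^2\le2\mathcal R_n+2\sup_f\mathbb EZ^2\le C\mathcal R_n+o(1)\,\ell .$$

We apply Proposition A.7 and absorb the last term for large $n$. ■

### A.6 Proofs of the corollaries

**Proof of Corollary 3.3.** The right side of (5) is at most $M^{-1}+m^{-1}+3h^{2\beta}$, which proves sufficiency. Conversely, the bound $M^{-1}+m^{-1}=O(n^{-\gamma})$ forces $h\ge ch_n$ and $\eta\ge ch_n$. Since $\rho/h_n\to\infty$, the bound $\ell_1=O(n^{-\gamma})$ forces $h\le Ch_n$. ■

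**Proof of Corollary 3.4.** Let $\eta_*\asymp(\ln n/n)^{1/(4\beta+2)}$ be a multiple of $1/N$. For large $n$ it is admissible and at most $h$. At $\eta=\eta_*$, the quantity $mh^{4\beta}$ lies between two positive powers of $n$. Hence $\ell\asymp\ell_2\asymp\eta_*^{2\beta}$, and the right side of (5) is of order $\eta_*^{2\beta}$.

For fixed $h$, the quantity $\ell_2$ decreases with $m$, while $m\ell_2$ increases. So $\ell\ge c\eta_*^{2\beta}$ for $\eta\le\eta_*$, and $\min\{h^{2\beta},(\eta^2\ell)^\gamma\}\ge c\eta_*^{2\beta}$ for $\eta\ge\eta_*$. ■
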